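# When Can Feature Influence Be Estimated from Randomized Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor sees the decisions of a black-box classifier on a list of users, but cannot ask what would have happened had some feature been different. When can she estimate how often that feature changes the outcome? We answer this question for every class of deterministic binary classifiers on a countable domain, assuming that the feature is drawn with known probabilities given the other features.

The influence measure of Datta, Datta, Procaccia and Zick can be estimated uniformly over the class, the users and the probabilities if and only if a combinatorial parameter $D$ of the class is finite. To estimate the influence on the observed users with expected error $\varepsilon<1/4$, one needs between $(D-1)/(4\varepsilon)$ and $O((D+1)\varepsilon^{-2}\log^2(1/\varepsilon))$ users. The condition is strictly weaker than learnability, and includes monotonicity as a special case.

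For finitely many states and labels, we give a corresponding characterization for the average of any function of a user's counterfactual outcomes. It also applies when the probabilities are only known to lie in a polytope of positive distributions. Our results concern sample size, not running time.

## 1 Introduction

Suppose that a regulator wants to know how much a lender's decisions depend on gender. Comparing approval rates does not settle the matter. A rule that favors men in some neighborhoods and women in others may approve both groups equally often, even though gender decides every application. The regulator needs to know how often changing gender alone would change the decision.

Datta et al. [3] give this quantity an axiomatic foundation. Up to scaling, the only influence measure satisfying their symmetry, dummy and disjoint union axioms counts the pairs of data points that differ only in the given feature and have different labels. They point out that a dataset may contain no pair differing in a single feature, and leave the treatment of such datasets open. The difficulty does arise in practice: Sliwinski et al. [11] report that the measure is zero for every feature of their dataset.

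Recovering influence from sparse data requires some knowledge of the classifier, and two kinds of knowledge are commonly used. If the classifier belongs to a learnable class, we can learn it and examine the learned model. If it is monotone in a binary feature, then however complicated it is, the difference in approval rates under random assignment gives the answer [12]. These two conditions look unrelated, and neither is necessary. We therefore ask: *exactly what must be known about a classifier in order to estimate the influence of a feature from data, and how much data is needed?*

**Our Contribution:** We represent the auditor's knowledge by an arbitrary class $\mathcal C$ of deterministic binary classifiers. We assume that the audited feature is drawn with known probabilities given the other features, as in a randomized audit.

There is a simple obstruction. Suppose that, on some set of users, $\mathcal C$ can realize every labeling in which the feature is decisive for all of them, and also every labeling in which it is decisive for none. Then one observation per user cannot separate the two situations. We call the largest size of such a set the *influence dimension* $D$.

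Our main result is that this is the only obstruction (Section 2). With $m\le D$ users, the worst-case expected error of every audit is at least $1/4$. For $m\ge D\ge1$, some audit has error $O(\sqrt{D/m}\,\log(em/D))$. Thus, at any fixed accuracy below $1/4$, the number of users needed is linear in $D$.

If the target is the influence on an unknown population from which the users are sampled, finiteness of $D$ is again necessary and sufficient. The sample size at a fixed small accuracy then lies between orders $\sqrt D$ and $D$, and both ends occur.

In Section 3 we evaluate the dimension for linear classifiers and their relatives. For polynomial threshold functions of fixed degree $p$ on $n$ bits, it is $\Theta(n^{p-1})$, while the VC dimension is $\Theta(n^p)$.

In Section 4 we characterize one-sided audits that remain valid for all classifiers. For finitely many states and labels, we also extend the characterization to the average of any function of a user's counterfactual outcomes, and to unknown assignment probabilities in a polytope of positive distributions.

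### 1.1 Related Work

Later work on influence avoids sparsity by querying the classifier [4], or by axiomatizing a different, local measure [11]. Zhang and Janson [13] use a known conditional distribution of a feature to obtain lower confidence bounds on its importance. Karakulev and Singh [7] find minimax rates for variance-based importance under a known input distribution, in the worst case over classes of a given size or VC dimension. Our target is different, and our bounds apply to each class separately, including classes of infinite VC dimension.

Influence is closely related to the probability of necessity and sufficiency. Tian and Pearl [12] bound this probability and show that monotonicity identifies it. Kallus [6] studies sharp bounds that use covariates. Lemma 2.4 below is a pointwise form of these classical bounds.

Koch and Imai [8] ask which restrictions on the support of potential outcomes identify their joint distribution. Navjeevan et al. [9] characterize the identified functionals in a class of potential outcome models, and Cai et al. [2] characterize when average treatment effects are identifiable. Our question is about finite samples, under arbitrary restrictions that may tie the outcomes of different users together.

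We use two ideas from learning theory. The influence dimension is a version of the *mutual VC dimension*, which Hu and Peale [5] introduced for comparative learning. The proof of Lemma 2.5 adapts the counting of shattered sets that Alon et al. [1] use to disambiguate a single partial concept class. Hu and Peale reduce two classes to one by keeping only the points where two concepts agree. We need to control all points, which calls for a different lemma about pairs of classes.

## 2 Combinatorial Characterization

Let $N=\{1,\dots,n\}$ be a set of features with state sets $A_1,\dots,A_n$, and let $A$ be their product. We take the state sets to be countable, only to avoid questions of measurability.

Fix a feature $i$. We write a profile as $(z,b)$, where $b\in A_i$ is the state of $i$ and $z\in A_{-i}$ is the *context*. A classifier is a function $v:A\to\{0,1\}$, and all classes of classifiers are nonempty. An *assignment rule* $w$ gives a distribution $w(\cdot\mid z)$ on $A_i$ for each context. Let

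$$\chi(v,z)=\Pr[v(z,b)\ne v(z,b')],\qquad b,b'\text{ drawn independently from }w(\cdot\mid z).$$

This number lies in $[0,1/2]$.

A *cohort* is a list of contexts $z_1,\dots,z_m$, one per user, with repetitions allowed. The influence of $i$ on the cohort is

$$\chi_i(v)=\frac1m\sum_{j=1}^m\chi(v,z_j).$$

If $A$ is finite, $w$ is uniform and every context appears once, this is the measure of [3] divided by $|A||A_i|$.

Each user independently receives a state $b_j\sim w(\cdot\mid z_j)$ and the label $y_j=v(z_j,b_j)$. An *audit* knows $\mathcal C$ and $w$, sees the triples $(z_j,b_j,y_j)$, and outputs a number $\hat\chi$. It may be randomized.

**Definition 2.1.** The *cohort error* of $\mathcal C$ is

$$R_m(\mathcal C)=\inf_{\hat\chi}\ \sup_{z_1,\dots,z_m,\ w,\ v\in\mathcal C}\ \mathbb E\,|\hat\chi-\chi_i(v)|.$$

The *population error* $R_m^{\rm pop}(\mathcal C)$ is defined in the same way, except that the contexts are drawn independently from an unknown distribution $\mu$. The target is then $\chi_i(v)=\mathbb E_{z\sim\mu}\chi(v,z)$, and the supremum is over $\mu$, $w$ and $v$.

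Conditioning on the contexts shows that

$$R_m^{\rm pop}(\mathcal C)\le R_m(\mathcal C)+\frac1{2\sqrt m}.\tag{1}$$

A *switch* is a triple $(z,b^0,b^1)$ consisting of a context and two states. The *type* of $v$ at this switch is the pair of bits $t=t_0t_1$, where $t_\sigma=v(z,b^\sigma)$. The pivotal types are $P=\{01,10\}$, and the remaining types are $Q=\{00,11\}$. A class *realizes* a set of type vectors on a list of switches if each of those vectors comes from some member of the class.

**Definition 2.2.** For classes $\mathcal C$ and $\mathcal C'$, let $D(\mathcal C,\mathcal C')$ be the supremum of all $k\ge0$ for which there are $k$ switches with distinct contexts on which $\mathcal C$ realizes $P^k$ and $\mathcal C'$ realizes $Q^k$. The *influence dimension* of $\mathcal C$ is $D(\mathcal C)=D(\mathcal C,\mathcal C)$.

The version with two classes is used in Section 4.1. We first show that a large dimension prevents estimation. Write $x_+=\max\{x,0\}$.

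**Proposition 2.3.** *Suppose that an audit with $m$ users always satisfies $\mathbb E(\chi_i(v)-\hat\chi)_+\le\varepsilon$ for $v\in\mathcal C$, and $\mathbb E(\hat\chi-\chi_i(v))_+\le\varepsilon$ for $v\in\mathcal C'$. Let $D=D(\mathcal C,\mathcal C')$.*

1. *For cohorts, if $m\le D$ then $\varepsilon\ge1/4$.*
2. *For cohorts, if $1\le k<D$ and $k\le m$, then $\varepsilon\ge k/(4m)$.*
3. *For populations, if $1\le k<D$ then $\varepsilon\ge\frac18\min\{1,\sqrt k/m\}$.*

*Proof.* Suppose that the influence equals $g$ under a prior on $\mathcal C$ and equals $0$ under a prior on $\mathcal C'$. Suppose also that the two laws of the data have total variation distance at most $\delta$. Since $(g-x)_++x_+\ge g$ for all $x$, we get

$$2\varepsilon\ge g(1-\delta).\tag{2}$$

Given switches as in Definition 2.2, the first prior picks their types independently and uniformly from $P$, and then picks a member of $\mathcal C$ with these types. The second prior does the same with $Q$ and $\mathcal C'$. Under either prior, if we look at just one state of each switch, we see independent fair bits.

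For part 1, take $m$ switches, with one user each, and let $w$ be uniform on the two states of each switch. Then $g=1/2$ and $\delta=0$.

For parts 2 and 3, take $k+1$ switches. Let $w$ be uniform on the two states of each of the first $k$, and let it always choose the first state of the last switch. The last context contributes no influence, and reveals only one bit however often it appears.

For part 2, use each of the first $k$ contexts once and the last context $m-k$ times. Then $g=k/(2m)$ and $\delta=0$.

For part 3, let $\rho=\min\{1,\sqrt k/m\}$. Give mass $\rho/k$ to each of the first $k$ contexts and mass $1-\rho$ to the last. Then $g=\rho/2$. The two laws agree unless one of the first $k$ contexts repeats, so $\delta\le\binom m2\rho^2/k\le1/2$. ∎

We now turn to the converse. Let $\psi(t)=\mathbb I(t\in P)$. One randomly chosen bit of $t$ gives no unbiased estimate of $\psi(t)$. It does give one if any single type $u$ can be ruled out, by means of the following functions.

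| $u$ | $\lambda_u(t)$ | $\ell_u(\sigma,y)$ |
|---|---|---|
| $10$ | $t_1-t_0$ | $(2\sigma-1)(2y-1)$ |
| $01$ | $t_0-t_1$ | $(1-2\sigma)(2y-1)$ |
| $11$ | $t_0+t_1$ | $2y$ |
| $00$ | $2-t_0-t_1$ | $2-2y$ |

Each $\ell_u$ takes values in an interval of length 2, and $\mathbb E\,\ell_u(\sigma,t_\sigma)=\lambda_u(t)$ when $\sigma$ is a fair bit.

**Lemma 2.4.** *For all types $t,t',u$,*

$$\psi(t)-\psi(t')\le\lambda_u(t)-\lambda_u(t')+\begin{cases}2\,\mathbb I(t=u)&\text{if }u\in P,\\ 2\,\mathbb I(t'=u)&\text{if }u\in Q.\end{cases}$$

*Proof.* By inspection, $\psi(t)=\lambda_u(t)+2\,\mathbb I(t=u)$ for $u\in P$, and $\psi(t)=\lambda_u(t)-2\,\mathbb I(t=u)$ for $u\in Q$. Apply the relevant identity to $t$ and $t'$, subtract, and drop the nonpositive term. ∎

To bound the difference between the influences of two classifiers, it therefore suffices to exclude one possibility per user: a pivotal type for the first classifier, or a non-pivotal type for the second. The next lemma shows that a small family of such choices serves all pairs of classifiers. We state it for general types, since we use it again in Section 4.2.

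Let $T,T'$ be nonempty subsets of a finite set $\mathcal T$, and let $r=|T|+|T'|$. For $F,F'\subseteq\mathcal T^J$, we say that $(F,F')$ *shatters* $S\subseteq J$ if $F|_S\supseteq T^S$ and $F'|_S\supseteq (T')^S$. The empty set is shattered exactly when $F$ and $F'$ are both nonempty.

A *claim at $j$* about a pair $(f,f')$ is one of the $r$ statements "$f_j\ne u$" with $u\in T$, or "$f'_j\ne u$" with $u\in T'$. A *scheme* consists of one claim at each $j\in J$.

**Lemma 2.5.** *Let $1\le d\le m$, $|J|\le m$ and $L=\ln(em/d)$. Suppose that $F,F'\subseteq\mathcal T^J$ are nonempty and that $(F,F')$ shatters no set of size greater than $d$. Then there is a family $\mathcal E$ of at most $\exp(rdL^2)$ schemes such that, for every $(f,f')\in F\times F'$, some scheme in $\mathcal E$ makes at most $rdL$ false claims about $(f,f')$.*

*Proof.* Write $J=\{1,\dots,k\}$. For $V\subseteq F$ and $V'\subseteq F'$, let $s_j(V,V')$ be the number of subsets of $\{j,\dots,k\}$ shattered by $(V,V')$.

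For a claim $\kappa$ at $j$, let $(V,V')^\kappa$ be the pair that remains possible if $\kappa$ is false. That is, for "$f_j\neq u$" we replace $V$ by $\{f\in V:f_j=u\}$, and for "$f'_j\ne u$" we restrict $V'$ in the same way.

Let $\mathcal S$ and $\mathcal S_\kappa$ be the families of subsets of $\{j+1,\dots,k\}$ shattered by $(V,V')$ and by $(V,V')^\kappa$, respectively. Then $\mathcal S_\kappa\subseteq\mathcal S$. Let $\mathcal I=\bigcap_\kappa\mathcal S_\kappa$.

If $S\in\mathcal I$, then $V$ realizes every pattern in $T^S$ together with every value in $T$ at $j$, and the same holds for $V'$ and $T'$. Hence $(V,V')$ shatters $S\cup\{j\}$, and so $s_j(V,V')\ge|\mathcal S|+|\mathcal I|$. A member of $\mathcal S\setminus\mathcal I$ belongs to at most $r-1$ of the families $\mathcal S_\kappa$. Since $r\ge2$,

$$\sum_\kappa|\mathcal S_\kappa|\le(r-1)|\mathcal S|+|\mathcal I|\le(r-1)\,s_j(V,V').$$

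Some claim $\kappa$ therefore satisfies

$$s_{j+1}\big((V,V')^\kappa\big)\le(1-1/r)\,s_j(V,V').\tag{3}$$

Given $(f,f')$, we construct a scheme as follows. Start with $(V,V')=(F,F')$. For $j=1,\dots,k$, make the first claim $\kappa$, in a fixed order, that satisfies (3). If it is false for $(f,f')$, replace $(V,V')$ by $(V,V')^\kappa$. Otherwise leave the pair unchanged.

Throughout this process $f\in V$ and $f'\in V'$, so $s_j(V,V')\ge1$. This count starts at no more than $\sum_{l\le d}\binom ml\le e^{dL}$. It never increases, and each false claim multiplies it by at most $e^{-1/r}$. There are thus at most $M=rdL$ false claims.

Let $\mathcal E$ consist of all schemes constructed in this way. The entire process is determined by the set of steps at which the claim is false, so $|\mathcal E|\le\sum_{l\le M}\binom ml$. If $M\le m$, this is at most $(em/M)^M\le e^{ML}$, because $M\ge d$. If $M>m$, it equals $2^m\le e^{ML}$. ∎

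We can now construct the audit. For $1\le d\le m$, write

$$\varepsilon_m(d)=\sqrt{d/m}\,\ln(em/d).$$

**Lemma 2.6.** *Suppose that $D(\mathcal C,\mathcal C')\le d$ and $1\le d\le m$. There is an audit with values in $[0,1]$ such that, for every cohort, assignment rule and classifier $v$, the following hold together with probability at least $1-d/m$:*

- *if $v\in\mathcal C$, then $\hat\chi\ge\chi_i(v)-20\,\varepsilon_m(d)$;*
- *if $v\in\mathcal C'$, then $\hat\chi\le\chi_i(v)+20\,\varepsilon_m(d)$.*

*Proof.* Let $L=\ln(em/d)$ and $\tau=4L\sqrt{dm}$. The audit has four steps.

1. Form disjoint pairs of users with equal contexts until the set $J$ of unpaired users has distinct contexts. Let $X_1$ be twice the number of pairs whose two labels differ.

2. For each $j\in J$, draw a new state $b_j'\sim w(\cdot\mid z_j)$ and a fair bit $\sigma_j$, independently. Form the switch $(z_j,b_j^0,b_j^1)$ with $b_j^{\sigma_j}=b_j$ and $b_j^{1-\sigma_j}=b'_j$. The label at $b_j'$ is not observed.

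3. Let $F$ and $F'$ be the sets of type vectors of $\mathcal C$ and $\mathcal C'$ on these switches. Let $\mathcal E$ be given by Lemma 2.5, with $T=P$, $T'=Q$ and $r=4$. Since $P$ and $Q$ are disjoint, a scheme can be identified with its vector $\mathbf u$ of excluded types. Define

$$\Psi(f)=\sum_{j\in J}\psi(f_j),\qquad \Lambda_{\mathbf u}(f)=\sum_{j\in J}\lambda_{u_j}(f_j),\qquad \hat\Lambda_{\mathbf u}=\sum_{j\in J}\ell_{u_j}(\sigma_j,y_j).$$

4. Call $f\in F$ *plausible* if $|\Lambda_{\mathbf u}(f)-\hat\Lambda_{\mathbf u}|\le\tau$ for all $\mathbf u\in\mathcal E$. Let $X_2$ be the maximum of $\Psi(f)$ over plausible $f$, or $0$ if there is none. Output $\hat\chi=(X_1+X_2)/m$.

Let $f^*$ be the type vector of the true classifier. The states $b_j$ and $b'_j$ are independent and identically distributed, so the switches are independent of the bits $\sigma_j$. Conditional on the switches, $f^*$ and $\mathcal E$ are fixed, and $y_j$ is the bit of $f^*_j$ in the uniformly random position $\sigma_j$. Hoeffding's inequality and a union bound give

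$$|\hat\Lambda_{\mathbf u}-\Lambda_{\mathbf u}(f^*)|\le\tau\quad\text{for all }\mathbf u\in\mathcal E,\tag{4}$$

except with probability $2|\mathcal E|e^{-\tau^2/(2m)}\le2e^{-4dL^2}$.

Without conditioning, $X_1+\Psi(f^*)$ is a sum of independent terms, one for each pair and one for each unpaired user. Its mean is $m\chi_i(v)$, and the squared ranges of its terms add up to at most $2m$. Hence

$$|X_1+\Psi(f^*)-m\chi_i(v)|\le\tau,\tag{5}$$

except with probability $2e^{-\tau^2/m}=2e^{-16dL^2}$. The total failure probability is at most $4e^{-4L}\le d/m$. Assume from now on that (4) and (5) hold.

If $v\in\mathcal C$, then $f^*$ is plausible. Thus $X_2\ge\Psi(f^*)$, and $\hat\chi\ge\chi_i(v)-\tau/m$.

If $v\in\mathcal C'$, then $f^*\in F'$. For any plausible $f$, choose $\mathbf u\in\mathcal E$ that makes at most $4dL$ false claims about $(f,f^*)$. Summing Lemma 2.4 over $J$ gives

$$\Psi(f)-\Psi(f^*)\le\Lambda_{\mathbf u}(f)-\Lambda_{\mathbf u}(f^*)+8dL\le2\tau+8dL.$$

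So $X_2\le\Psi(f^*)+2\tau+8dL$, which also holds if nothing is plausible. By (5),

$$\hat\chi-\chi_i(v)\le\frac{3\tau+8dL}m\le20\,\varepsilon_m(d).\qquad∎$$

Combining the two directions yields the characterization.

**Theorem 2.7.** *Let $\mathcal C$ be any class of binary classifiers, let the assignment rule be known, and let $D=D(\mathcal C)$. Then*

$$R_m(\mathcal C)\to0\iff R_m^{\rm pop}(\mathcal C)\to0\iff D<\infty.$$

*If $m\le D$, then $R_m(\mathcal C)\ge1/4$. If $D<\infty$, $d=\max\{D,1\}$ and $m\ge d$, then*

$$\frac{d-1}{4m}\le R_m(\mathcal C)\le21\,\varepsilon_m(d),\qquad \frac{\sqrt{d-1}}{8m}\le R_m^{\rm pop}(\mathcal C)\le22\,\varepsilon_m(d).$$

*Proof.* Take $\mathcal C'=\mathcal C$. The lower bounds follow from Proposition 2.3, which also gives $R_m^{\rm pop}(\mathcal C)\ge1/8$ for all $m$ when $D=\infty$. By Lemma 2.6,

$$R_m(\mathcal C)\le20\,\varepsilon_m(d)+d/m\le21\,\varepsilon_m(d).$$

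The remaining upper bound follows from (1). ∎

For $\varepsilon<1/4$, the least $m$ with $R_m(\mathcal C)\le\varepsilon$ thus lies between $(D-1)/(4\varepsilon)$ and $O(d\,\varepsilon^{-2}\log^2(1/\varepsilon))$. It also follows that any ability to tell maximal influence from no influence implies the ability to measure influence precisely.

**Corollary 2.8.** *Suppose that a test on $m$ users identifies $\chi_i(v)$ with probability greater than $1/2$, for every cohort, assignment rule and $v\in\mathcal C$ with $\chi_i(v)\in\{0,1/2\}$. Then $O(m\,\varepsilon^{-2}\log^2(1/\varepsilon))$ users suffice for cohort error $\varepsilon<1/4$.*

*Proof.* If $D\ge m$, the two priors used for part 1 of Proposition 2.3 give identical laws of the data, so no such test exists. Hence $D<m$, and Theorem 2.7 applies. ∎

The bounds of Theorem 2.7 cannot be improved much in terms of $D$ alone. The following is proved in the appendix.

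**Proposition 2.9.** *For every integer $D\ge1$ there are classes $\mathcal C_1,\mathcal C_2$ of influence dimension $D$ such that, for all $m\ge D$:*

1. $R_m(\mathcal C_1)+\frac1{2\sqrt m}\ge R_m^{\rm pop}(\mathcal C_1)\ge\frac1{12}\sqrt{D/m}$;
2. $R_m(\mathcal C_2)\le D/m$ *and* $R_m^{\rm pop}(\mathcal C_2)=O(\sqrt D/m+1/\sqrt m)$.

## 3 Case Study: Linear Classifiers and Their Relatives

Theorem 2.7 reduces the cost of an audit to a calculation of the dimension. In the following examples, that cost is governed by how the audited feature interacts with the other features.

**Theorem 3.1.**

1. *Let $A_i\subseteq\mathbb R$. The classifiers $\mathbb I(g(z)+\beta b\ge0)$, with $g$ an arbitrary real function and $\beta\in\mathbb R$, have influence dimension at most $1$. They include all linear classifiers.*
2. *Let $|A_i|=k<\infty$ and $|A_{-i}|\ge k-1$. The classifiers $\mathbb I(g(z)+\theta(b)\ge0)$, with $g$ and $\theta$ arbitrary real functions, have influence dimension $k-1$.*
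3. *Let $A=\{0,1\}^n$ and $1\le p\le n$. Polynomial threshold functions of degree at most $p$ have influence dimension $\sum_{l<p}\binom{n-1}l$.*
4. *Let $A_i=\{0,1\}$, and let $H$ be a class of binary functions on $A_{-i}$. The classifiers $v(z,b)=h_b(z)$, with $h_0,h_1\in H$, have influence dimension equal to the VC dimension of $H$.*

*Proof.* (1) If all of $k$ given switches are pivotal, the sign of $\beta$ determines their types. At most two vectors in $P^k$ can therefore occur.

(2) View $k$ pivotal switches as the edges of a multigraph on the $k$ states. This multigraph contains a cycle, possibly of length two. The labels cannot increase along every edge of the oriented cycle, since $\theta$ would have to increase as well. So the dimension is less than $k$.

Conversely, name the states $0,\dots,k-1$, and take the switches $(z_j,0,j)$ for $1\le j<k$, with distinct contexts. For signs $\xi_j$, the choice $\theta(0)=0$, $\theta(j)=2\xi_j$, $g(z_j)=-\xi_j$ realizes $P^{k-1}$. The choice $\theta=0$, $g(z_j)=\xi_j$ realizes $Q^{k-1}$.

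(3) Let $v=\mathbb I(g\ge0)$. The type of a pivotal switch determines the strict sign of $h(z)=g(z,1)-g(z,0)$. These functions $h$ have degree less than $p$, and form a vector space of dimension $k=\sum_{l<p}\binom{n-1}l$. Any $k+1$ contexts thus satisfy a nontrivial relation $\sum_j\alpha_jh(z_j)=0$ for all $h$. This rules out a pattern in which $h(z_j)$ has the sign of $\alpha_j$ whenever $\alpha_j\neq0$.

Conversely, on the $k$ contexts with fewer than $p$ ones, any choice of values $\pm1$ is interpolated by some $h$ of degree less than $p$, since the linear system is triangular. The polynomials $(2b-1)h(z)$ realize $P^k$, and the polynomials $h(z)$ realize $Q^k$.

(4) If $H$ shatters $k$ contexts, then all type vectors occur on them. If $Q^k$ is realized on $k$ switches with two different states each, then $H$ shatters their contexts. ∎

The class in part 3 has VC dimension $\sum_{l\le p}\binom nl$. For fixed degree and accuracy, auditing a cohort therefore takes a factor of order $n$ fewer users than learning the classifier. By part 4, there is no such saving in the order of growth when the classifier may use a separate model for each state.

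**Example 3.2.** Let $A_i=\{0,1\}$, let there be infinitely many contexts, and consider types at the switches $(z,0,1)$. The classifiers that never have type $10$ are those that are monotone increasing in $i$, and they have dimension $0$. The classifiers that never have type $11$ also have dimension $0$. However, the first class realizes every $Q^k$ and the second realizes every $P^k$, so their union has infinite dimension. Unlike learnability, the ability to estimate influence is not preserved under finite unions.

## 4 Extensions of the Characterization

### 4.1 One-Sided Audits

An auditor may not fully trust the assumption that $v\in\mathcal C$. To support an accusation, she needs an audit that does not overstate the influence of any classifier. To certify that a feature is unimportant, she needs one that does not understate it.

We say that a sequence of audits *never overstates* if $\mathbb E(\hat\chi-\chi_i(v))_+\to0$ uniformly over all classifiers, cohorts and assignment rules. We define *never understates* symmetrically. Let $\mathcal A$ be the class of all binary classifiers.

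**Corollary 4.1.** *With a known assignment rule, there are audits whose error tends to zero uniformly on $\mathcal C$ and that never overstate if and only if $D(\mathcal C,\mathcal A)<\infty$. There are such audits that never understate if and only if $D(\mathcal A,\mathcal C)<\infty$.*

*Proof.* Apply Proposition 2.3 and Lemma 2.6 to the pairs $(\mathcal C,\mathcal A)$ and $(\mathcal A,\mathcal C)$, noting that $\mathcal C\subseteq\mathcal A$. ∎

Both conditions can fail while $D(\mathcal C)=0$. As in an example of Hu and Peale [5], split the contexts into two infinite sets. Then forbid type $10$ on the first set and type $11$ on the second.

### 4.2 General Targets and Unknown Assignment Rules

Now let $A_i$ be finite, and let classifiers take values in a finite set $Y$. The type of $v$ at $z$ is the function $v(z,\cdot)\in\mathcal T=Y^{A_i}$. Given any $\psi:\mathcal T\to[0,1]$, we wish to estimate

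$$\frac1m\sum_{j=1}^m\psi\big(v(z_j,\cdot)\big).$$

Taking $\psi(t)$ to be the average distance between $t(b)$ and $t(b')$ gives the distance-based influence of [3], for a distance on labels. For binary states and labels, $\psi(t)=\mathbb I(t=01)$ gives the probability of necessity and sufficiency.

The auditor now knows only that each $w(\cdot\mid z)$ belongs to a nonempty polytope $\mathcal W$ of distributions on $A_i$, all of which have full support. A fixed randomization is the case where $\mathcal W$ is a single point. For $t\in\mathcal T$ and $\omega\in\mathcal W$, let $O_{t,\omega}$ be the law of $(b,t(b))$ when $b\sim\omega$.

**Definition 4.2.** A pair $(T,T')$ of subsets of $\mathcal T$ is *confounded* if there are finitely supported distributions $q$ on $T\times\mathcal W$ and $q'$ on $T'\times\mathcal W$ such that

$$\mathbb E_q\,O_{t,\omega}=\mathbb E_{q'}\,O_{t,\omega}\qquad\text{and}\qquad\mathbb E_q\,\psi(t)>\mathbb E_{q'}\,\psi(t).$$

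Let $D^\psi(\mathcal C)$ be the supremum of all $k$ such that $\mathcal C$ realizes $T^k\cup(T')^k$ on some $k$ distinct contexts, for some confounded pair. If no pair is confounded, let $D^\psi(\mathcal C)=0$.

**Theorem 4.3.** *There are constants $c,C>0$, depending only on $A_i$, $Y$, $\psi$ and $\mathcal W$, such that the following holds for every class $\mathcal C$. The least worst-case expected error on cohorts of $m$ users is at least $c$ when $m\le D^\psi(\mathcal C)$. It is at most $C\varepsilon_m(d)$ when $m\ge d=\max\{D^\psi(\mathcal C),1\}$. In particular, it tends to zero if and only if $D^\psi(\mathcal C)<\infty$.*

*Proof.* **Lower bound.** Fix $q,q'$ for each of the finitely many confounded pairs, and let $c$ be half the smallest of the gaps $\mathbb E_q\psi-\mathbb E_{q'}\psi$. If there is no confounded pair, there is nothing to prove.

Take $m$ contexts as in Definition 4.2. Draw $(t_j,\omega_j)$ independently from $q$, choose $v\in\mathcal C$ with these types, and set $w(\cdot\mid z_j)=\omega_j$. Using $q'$ instead gives the same law of the data, and hence the same expected output. The expected targets differ by at least $2c$, so the expected error is at least $c$ in one of the two cases.

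**Upper bound.** We first find a replacement for Lemma 2.4. Suppose that $(U,U')$ is not confounded. Consider the cone generated by the vectors

$$\big(O_{t,\omega}-O_{t',\omega'},\ \psi(t)-\psi(t')\big),$$

where $t\in U$, $t'\in U'$, and $\omega,\omega'$ are vertices of $\mathcal W$. This cone does not contain $(0,1)$, since normalizing the coefficients would show that $(U,U')$ is confounded. By Farkas' lemma, there is a function $\ell=\ell_{U,U'}$ on $A_i\times Y$ with

$$\psi(t)-\psi(t')\le\langle\ell,O_{t,\omega}\rangle-\langle\ell,O_{t',\omega'}\rangle\qquad(t\in U,\ t'\in U').\tag{6}$$

By linearity, (6) holds for all $\omega,\omega'\in\mathcal W$. If $U$ or $U'$ is empty, we take $\ell=0$. Let $K\ge1$ bound the absolute values of these finitely many functions.

Next, every confounded pair has $|T|\ge2$ or $|T'|\ge2$. Indeed, any mixture of the laws $O_{t,\omega}$ with $t$ fixed has the graph of $t$ as its support, and so determines $t$.

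Let $F$ be the set of type vectors of $\mathcal C$ on the cohort. Users with equal contexts have equal types. Hence, for a confounded pair, any set shattered by $(F,F)$ has distinct contexts, and so has size at most $d$.

Apply Lemma 2.5 to $(F,F)$ once for each confounded pair, and let $\rho$ be the sum of $|T|+|T'|$ over these pairs. A *combination* consists of one scheme from each of the resulting families. There are at most $\exp(\rho dL^2)$ combinations, where $L=\ln(em/d)$.

Given a combination, let $U_j$ be the set of types that none of its claims excludes for $f_j$. Define $U'_j$ in the same way for $f'_j$. The pair $(U_j,U_j')$ is not confounded: otherwise the scheme belonging to this very pair would exclude an element of $U_j$ for $f_j$, or an element of $U'_j$ for $f'_j$. We may therefore set $\ell_j=\ell_{U_j,U_j'}$.

Let $\tau=KL\sqrt{2(\rho+1)dm}$. Call $f\in F$ plausible if there are $\omega_1,\dots,\omega_m\in\mathcal W$ such that every combination satisfies

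$$\Big|\sum_j\langle\ell_j,O_{f_j,\omega_j}\rangle-\sum_j\ell_j(b_j,y_j)\Big|\le\tau.\tag{7}$$

The audit outputs the maximum of $\frac1m\sum_j\psi(f_j)$ over plausible $f$, or $0$ if there is none.

By Hoeffding's inequality, the true type vector $f^*$ and the true assignment rule satisfy (7) for all combinations, except with probability $2e^{-dL^2}\le d/m$. When they do, the output is at least the target.

On this event, take any plausible $f$, and choose the combination that Lemma 2.5 provides for $(f,f^*)$. For all but at most $\rho dL$ users we have $f_j\in U_j$ and $f^*_j\in U'_j$, so (6) applies. For each remaining user, (6) fails by at most $1+2K$. Summing, and using (7) for both $f$ and $f^*$, we get

$$\sum_j\psi(f_j)-\sum_j\psi(f_j^*)\le2\tau+(1+2K)\rho dL.$$

Dividing by $m$ and adding the failure probability proves the upper bound. ∎

In the binary case, this theorem shows exactly what is lost by not knowing the assignment rule. Call two types *adjacent* if they differ at exactly one state. Let $D_1(\mathcal C)$ be the supremum of all $k$ such that $\mathcal C$ realizes $\{t,t'\}^k$ on $k$ distinct contexts, for some adjacent $t,t'$.

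**Corollary 4.4.** *Let $A_i=Y=\{0,1\}$, $\psi(t)=\mathbb I(t\in P)$ and $\mathcal W=\{\omega:\eta\le\omega(1)\le1-\eta\}$, where $0<\eta<1/2$. Then $D^\psi(\mathcal C)=\max\{D(\mathcal C),D_1(\mathcal C)\}$.*

*Proof.* Uniform types and uniform assignment show that $(P,Q)$ is confounded.

Let $t\in P$ and $t'\in Q$ differ only at the state $b$, and let $\gamma>0$ be small. Under $q$, take $t$ with probability $\frac12+\gamma$ and $\omega(b)=1/(2+4\gamma)$, and otherwise take $t'$ with $\omega(b)=1/(2-4\gamma)$. Let $q'$ be the same construction with $\gamma=0$. Both give probability $1/4$ to each of the two observations at $b$, and probability $1/2$ to the common observation at the other state. Thus $(\{t,t'\},\{t,t'\})$ is confounded, and $D^\psi\ge\max\{D,D_1\}$.

Conversely, let $(T,T')$ be confounded. If either set contains two adjacent types, the pair contributes at most $D_1$. Otherwise each set lies within $P$ or within $Q$, and the gap in $\psi$ forces $T\subseteq P$ and $T'\subseteq Q$. Neither set can be a singleton, because the two observed laws have the same support. So $(T,T')=(P,Q)$, which contributes $D$. ∎

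The monotone class of Example 3.2 has $D=0$ and $D_1=\infty$. Its influence can be estimated uniformly when the assignment rule is known, but not when the rule is only known to lie in this $\mathcal W$. This agrees with the phenomenon that Robins and Ritov [10] describe for means.

## 5 Conclusions and Future Work

For deterministic binary classifiers and known assignment probabilities, one combinatorial parameter decides whether influence can be estimated uniformly from data. The same parameter determines the number of users in a cohort audit, up to a factor that depends only on the accuracy. When it is finite, the auditor needs neither neighboring data points nor a learned model.

Several questions remain. We do not know whether the logarithm in $\varepsilon_m(d)$ is necessary. Our audits search over all type vectors of the class, and it would be useful to know when they can be run efficiently. The constants in Theorem 4.3 may grow quickly with the number of states and labels. Finally, our characterization does not cover classifiers with real-valued or random outputs, which probably require a scale-sensitive dimension.

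## References

[1] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021. arXiv:2107.08444.

[2] Y. Cai, A. Kalavasis, K. Mamali, A. Mehrotra and M. Zampetakis. What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.

[3] A. Datta, A. Datta, A. D. Procaccia and Y. Zick. Influence in classification via cooperative game theory. *IJCAI*, 2015. arXiv:1505.00036.

[4] A. Datta, S. Sen and Y. Zick. Algorithmic transparency via quantitative input influence. *IEEE Symposium on Security and Privacy*, 2016.

[5] L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023. arXiv:2211.09101.

[6] N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*, 2022.

[7] A. Karakulev and P. Singh. When does learning to predict imply learning to explain? Sharp guarantees for global feature importance. arXiv:2612.43029.

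[8] B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

[9] M. Navjeevan, R. Pinto and A. Santos. Identification and estimation in a class of potential outcomes models. arXiv:2310.05311.

[10] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

[11] J. Sliwinski, M. Strobel and Y. Zick. Axiomatic characterization of data-driven influence measures for classification. *AAAI*, 2019. arXiv:1708.02153.

[12] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

[13] L. Zhang and L. Janson. Floodgate: Inference for model-free variable importance. arXiv:2007.01283.

## Appendix: Proof of Proposition 2.9

In both parts $A_i=\{0,1\}$, and a context $z$ is called pivotal if $v(z,0)\ne v(z,1)$.

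**Part 1.** The contexts are pairs $z=(x,l)\in\{0,1\}^D\times\mathbb N$. A classifier belongs to $\mathcal C_1$ if there is $\theta\in\{0,1\}^D$ such that

$$v(z,b)=b+\langle\theta,x\rangle \pmod 2$$

at every pivotal context. Any list of $k$ switches admits at most $2^D$ vectors in $P^k$. On $D$ contexts whose $x$-parts are the standard basis vectors, both $P^D$ and $Q^D$ are realized. Thus $D(\mathcal C_1)=D$.

We use the standard second moment calculation for noisy parities. Let $w$ be uniform, let $\mu$ be uniform on $\{0,1\}^D\times\{1,\dots,K\}$, and let $\gamma=\sqrt{D/(2m)}$. Under the first prior, $\theta$ is uniform and each context is independently pivotal with probability $\gamma$. Under the second prior, no context is pivotal. Under both, the non-pivotal contexts receive independent fair labels.

As $K\to\infty$, the probability of sampling a context twice tends to zero. The influence under the first prior converges in mean to $\gamma/2$, and under the second it is $0$. Apart from repeated contexts, the likelihood ratio of the data is

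$$Z=\mathbb E_\theta\prod_{j=1}^m\Big(1+\gamma(-1)^{y_j+b_j+\langle\theta,x_j\rangle}\Big).$$

When the $x_j,b_j,y_j$ are independent and uniform, orthogonality of parities gives

$$\mathbb E Z^2-1=2^{-D}\big((1+\gamma^2)^m-1\big)\le2^{-D}e^{D/2}\le1.$$

The limiting total variation distance is therefore $\frac12\mathbb E|Z-1|\le\frac12$. Applying (2) and letting $K\to\infty$, we obtain

$$R_m^{\rm pop}(\mathcal C_1)\ge\gamma/8\ge\tfrac1{12}\sqrt{D/m}.$$

The other inequality is (1).

**Part 2.** There are exactly $D$ contexts, and $\mathcal C_2$ consists of the classifiers for which either all contexts are pivotal or none is. Clearly $D(\mathcal C_2)=D$.

Write $p_z=w(1\mid z)$. If some context appears with two different labels, the audit outputs $\frac1m\sum_j2p_{z_j}(1-p_{z_j})$. Otherwise it outputs $0$. This is exact when no context is pivotal, so assume that all contexts are.

On a cohort, the audit errs only if no context appears in both states. Let $m_z$ be the multiplicity of $z$. Since $k(1-p)p^k\le1/e$ for $k\geq0$ and $p\in[0,1]$, the expected error is at most

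$$\frac1m\sum_z2m_z\,p_z(1-p_z)\big(p_z^{m_z}+(1-p_z)^{m_z}\big)\le\frac{2D}{em}\le\frac Dm.$$

For a population, let $\rho=2\sum_z\mu(z)\min\{p_z,1-p_z\}$. Then $\chi_i(v)\le\rho$, and we may assume that $\rho>0$. Let $W$ be the number of draws until some context has appeared in both states.

The law of $(z,b)$ is a mixture with a component of weight $\rho$ in which $b$ is a fair bit independent of $z$. By the birthday bound, a context repeats after an expected $O(\sqrt D)$ draws from this component. The repeat has the opposite state with probability $1/2$. Restarting after each failure shows that $\mathbb EW=O(\sqrt D/\rho)$.

By Markov's inequality, the expected error is at most

$$\frac1{2\sqrt m}+\rho\Pr[W>m]=O\Big(\frac1{\sqrt m}+\frac{\sqrt D}m\Big).\qquad∎$$
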